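# Generic Identification of Direct and Total Effects in Tree-Shaped Structural Causal Models in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear structural causal model (SCM), directed edges carry causal effects and bidirected edges mark correlated errors. Suppose that the directed edges form a tree on $n$ nodes. Briefs and Bläser (NeurIPS 2025) decide the generic identifiability of the direct effects in randomized time $O(n^3\log^2 n)$, and van der Zander (arXiv:2612.49087) does so in deterministic time $O(n^2)$. We give a deterministic algorithm with running time $O(n+m)$, where $m$ is the number of bidirected edges. This is optimal. Within the same time, the algorithm decides which error covariances are identifiable and finds generators for all identifiable rational functions of the direct effects. We obtain a complete criterion for total effects, which can be identifiable even when no direct effect is. Finally, we show that deciding identifiability in these models is complete for logarithmic space.

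## 1 Introduction

When experiments are not possible, causal effects have to be inferred from observed correlations and from assumptions about which variables influence each other. Linear structural causal models are a standard way to express such assumptions [Bollen, 1989, Pearl, 2009]. The variables satisfy $X_j=\sum_i\lambda_{i,j}X_i+\varepsilon_j$, where the errors $\varepsilon_j$ have a positive definite covariance matrix $\Omega=(\omega_{i,j})$. A directed edge $i\to j$ allows the *direct effect* $\lambda_{i,j}$ to be nonzero, and a bidirected edge $i\leftrightarrow j$ does the same for $\omega_{i,j}$. With $\Lambda=(\lambda_{i,j})$, the observed covariance matrix is

$$\Sigma=(\sigma_{i,j})=(I-\Lambda)^{-T}\,\Omega\,(I-\Lambda)^{-1}.$$

Identification asks which quantities are determined by $\Sigma$. In the model $0\to1\to2$ with $1\leftrightarrow2$, for example, $\lambda_{1,2}=\sigma_{0,2}/\sigma_{0,1}$ unless the denominator happens to vanish. Generic identification disregards such exceptional parameters.

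**Definition 1 (Generic identification).** Given parameters $(\Lambda,\Omega)$, a *solution* is a choice of parameters for the same graph that gives the same $\Sigma$. A rational function of the parameters is *$k$-identifiable* if, for all $(\Lambda,\Omega)$ outside a proper algebraic subset, it takes exactly $k$ values on the solutions where it is defined. We say *identifiable* for $k=1$ and *unidentifiable* for $k=\infty$.

Besides the parameters themselves, the main example is the *total effect* of $u$ on $v$. It is the sum, over all directed paths from $u$ to $v$, of the product of the direct effects on the path. It measures how $X_v$ responds to an intervention on $X_u$.

### 1.1 Previous results

The half-trek criterion [Foygel et al., 2012] and auxiliary cutsets [Kumor et al., 2020] run in polynomial time on general graphs, but they miss some identifiable parameters. Gröbner bases give a complete method that also handles total effects [García-Puente et al., 2010]. Dörfler et al. [2024] decide generic identifiability in polynomial space. Neither complete method is known to run in polynomial time.

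An SCM is *tree-shaped* if its directed edges form a tree directed away from a root. Its bidirected edges are arbitrary. Van der Zander et al. [2022] introduced this class and identified effects by enumerating cycles of missing bidirected edges. Gupta and Bläser [2024] proved that every direct effect is 1-identifiable, 2-identifiable, or unidentifiable, and decided between these cases in randomized polynomial time. Briefs and Bläser [2025, Theorem 1] reduced the running time from $O(n^6)$ to $O(n^3\log^2n)$.

The closest earlier work is by van der Zander [2027]. He gives a complete graphical criterion for direct effects and evaluates it deterministically in time $O(n^2)$. The criterion uses a graph with one edge for each relevant *missing* bidirected edge. This graph can have $\Theta(n^2)$ edges when the model has only $O(n)$, for instance if only the root is confounded with the other nodes.

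These algorithms for trees classify direct effects. That classification alone does not settle total effects or error covariances, because ambiguities in different direct effects may cancel.

### 1.2 Our results

Let $m$ be the number of bidirected edges and $\bar m=\binom n2-m$ the number of missing ones.

First, we classify all direct effects deterministically in time $O(n+m)$. If the input lists the missing edges instead, the time is $O(n+\bar m)$. The key step shows that $O(n+m)$ missing edges imply the equations of all the others, and that they can be found without inspecting the others.

Second, we determine all identifiable rational functions of the direct effects. They are generated by the identifiable direct effects together with certain products and quotients of two 2-identifiable effects. This gives the exact number of values of every total effect. We also give a complete criterion for the entries of $\Omega$. The running time remains $O(n+m)$ (Theorem 4).

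Third, we show that the decision problems are complete for deterministic logarithmic space (Theorem 5).

| | Time | Randomized | Quantities covered |
|---|---|---|---|
| Gupta and Bläser [2024] | $O(n^6)$ | yes | direct effects |
| Briefs and Bläser [2025] | $O(n^3\log^2n)$ | yes | direct effects |
| van der Zander [2027] | $O(n^2)$ | no | direct effects |
| This work | $O(n+m)$ | no | direct effects, total effects, error covariances |

Sections 2 and 3 recall van der Zander's linearization and criterion. We use his criterion without reproving it. Section 4 shows how to evaluate it in linear time. Section 5 treats total effects and error covariances and ends with the main theorem. Section 6 concerns space, and Appendix A contains the remaining proofs. The results are theoretical; we report no implementation.

## 2 Generic identification

Let $M=(V,D,B)$ be tree-shaped, with $V=\{0,\dots,n-1\}$ and root $0$. We write $p(i)$ for the parent of $i$ and $\lambda_i$ for $\lambda_{p(i),i}$. We write $u\prec v$ if $u$ is a proper ancestor of $v$, and $u\preceq v$ if equality is allowed.

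Let $u\sim v$ mean that $u=v$ or $u\leftrightarrow v\in B$. The $\omega_{u,v}=\omega_{v,u}$ with $u\sim v$ are indeterminates. All other pairs are *missing*, and their entries are zero.

The following reduction is from van der Zander [2027, Section 3], up to signs. Divide each $X_v$ by the product of the direct effects on the path from $0$ to $v$. Then all direct effects become $1$, and $X_v=\sum_{u\preceq v}\varepsilon_u$. The rescaled error covariances and the original $\lambda_i$ are again independent coordinates on the parameter space. From now on, $\omega$ and $\sigma$ refer to the rescaled variables.

Describe a candidate solution by the ratios $\theta_i=\lambda_i'/\lambda_i$, and put $x_i=1-\theta_i$ and $x_0=0$. Its errors are $\varepsilon_0$ and $X_i-\theta_iX_{p(i)}=\varepsilon_i+x_iX_{p(i)}$. Hence

$$\omega'_{i,j}-\omega_{i,j}=a_{i,j}x_j+a_{j,i}x_i+s_{i,j}x_ix_j, \tag{1}$$

where

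$$a_{i,j}=\sum_{v\prec j}\omega_{i,v},\qquad s_{i,j}=\sum_{u\prec i,\ v\prec j}\omega_{u,v}.$$

For $i,j\ne0$, these are $\operatorname{Cov}(\varepsilon_i,X_{p(j)})$ and $\sigma_{p(i),p(j)}$. The matrix $\Omega'$ is congruent to $\Sigma$ and thus positive definite. So the candidate is a solution iff the right-hand side of (1) vanishes for every missing pair.

Let $R=\{j:j\not\sim0\}$ and $S=V\setminus(R\cup\{0\})$. For $j\in R$, the pair $\{0,j\}$ forces $x_j=0$, since $a_{0,j}$ contains $\omega_{0,0}$. A missing pair with $i\in S$ and $j\in R$ then says $a_{j,i}x_i=0$. We call $i\in S$ *anchored* if there is such a *witness* $j$ with $a_{j,i}\ne0$.

Let $H$ be the graph of missing pairs inside $S$. For an edge $ij$ of $H$, the forms $a_{i,j}$ and $a_{j,i}$ contain $\omega_{0,i}$ and $\omega_{0,j}$, respectively. So (1) gives $x_i=0\Leftrightarrow x_j=0$. In particular, $x$ vanishes on every connected component of $H$ that contains an anchored node. We call the other components *free*.

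On a free component $C$, either $x$ vanishes, or $x_i=1/y_i$ for a nowhere zero solution $y$ of the linear system

$$E_{i,j}(y):=a_{i,j}y_i+a_{j,i}y_j+s_{i,j}=0\qquad\text{for all edges }ij\text{ of }C. \tag{2}$$

The choices on different components are independent.

## 3 The criterion by van der Zander

The *view* $\operatorname{view}_i(j)$ is the deepest $w\prec j$ with $w\sim i$. It exists iff $a_{i,j}\ne0$, and so it exists for all $i,j\in S$.

A *copy* of $i\in S$ is a pair $\alpha=(i,w)$ with $w\sim i$. Its *label* is $a_\alpha=\sum_{v\preceq w}\omega_{i,v}$. We abbreviate

$$[i|j]=(i,\operatorname{view}_i(j)).$$

This copy has label $a_{i,j}$. The labels of the copies of a fixed node are linearly independent over $\mathbb R$, since they form a triangular system with respect to $\preceq$.

The *view graph* $\hat C$ of a free component $C$ has an edge between $[i|j]$ and $[j|i]$ for every edge $ij$ of $C$. Its vertices are the ends of these edges. We call its connected components *clusters*.

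For a graph $G$, let $\operatorname{rk}(G)$ be its number of vertices minus its number of bipartite components. This is the rank of its unsigned incidence matrix [Godsil and Royle, 2001, Theorem 8.2.1].

Suppose that $C$ is bipartite and $U$ is one of its sides. Let $\hat C^U$ arise from $\hat C$ by merging, for each node outside $U$, all its copies. The side $U$ *switches* if $\operatorname{rk}(\hat C^U)\ge|C|$. A cycle of $C$ *turns* at a node if its two edges at that node use different copies of it.

**Theorem 1 (van der Zander, 2027, Theorems 5 and 10, Lemma 11).** *Let $C$ be a free component. Then $\operatorname{rk}(\hat C)\ge|C|-1$, and the effects $\lambda_i$ with $i\in C$ are*

1. *unidentifiable if $\operatorname{rk}(\hat C)=|C|-1$;*
2. *2-identifiable if $\operatorname{rk}(\hat C)=|C|$ and either $C$ is not bipartite or both its sides switch;*
3. *1-identifiable otherwise.*

*A side of a bipartite $C$ switches iff some cycle of $C$ turns at a node of that side.*

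In the first two cases, we say that $C$ has *type $\infty$* or *type 2*, and we call $C$ and its nodes *ambiguous*. A free component with a single node has an empty view graph and type $\infty$.

To record how the clusters fit together, let $\Gamma$ be the bipartite multigraph whose vertices are the nodes of $C$ and the clusters. Each copy in $\hat C$ is an edge of $\Gamma$, joining its node to its cluster.

**Lemma 1.** *Let $C$ be ambiguous.*

1. *At most one cluster is not bipartite.*
2. *If $C$ is bipartite of type 2, then $\Gamma$ has exactly one cycle, and this cycle contains nodes from both sides of $C$. Some cycle $Z$ of $C$ turns exactly at these nodes, and there it uses the copies on the cycle of $\Gamma$.*
3. *No walk of even length in $\hat C$ joins two distinct copies of the same node.*

The proof is in Appendix A.

## 4 A faster algorithm

The input is the array of parents and a list of the bidirected edges. Running times refer to a Word-RAM with words of $O(\log n)$ bits.

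### 4.1 Few missing edges suffice

Connected components of a complement graph can be found in linear time [Ito and Yokoyama, 1998]. That is enough for $H$, but the view graph also depends on the tree. We use the familiar fact that subtrees are intervals in depth-first order. It implies that the views of a node change only rarely along this order.

List $S$ in preorder as $i_1,\dots,i_{|S|}$. For $r\ge2$, let

$$D_r=\{i_{r-1},i_r\}\cup\{u: u\text{ is a proper ancestor of exactly one of }i_{r-1},i_r\}.$$

Call a pair of indices $r<t$ *marked* if $r=1$, or if $u\sim v$ for some $u\in D_r$ and $v\in D_t$. Let $H_0$ be the graph on $S$ consisting of the edges $i_ri_t$ of $H$ whose index pair is marked.

**Lemma 2.** *The graph $H_0$ has $O(n+m)$ edges and can be built in time $O(n+m)$. For every edge $ij$ of $H$:*

1. *the copies $[i|j]$ and $[j|i]$ are joined by a walk of odd length consisting of edges $\{[u|v],[v|u]\}$ with $uv\in H_0$;*
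2. *$E_{i,j}$ is an integer combination of the $E_{u,v}$ with $uv\in H_0$ in the same component.*

*Proof.* The proper descendants of $u$ in $S$ form an interval of the list. So $u$ is a proper ancestor of exactly one of $i_{r-1},i_r$ for at most two values of $r$, and $u$ lies in at most four sets $D_r$. One depth-first search finds these indices for all $u$.

There are $n+m$ unordered pairs with $u\sim v$. Hence we can list all marked pairs, of which there are at most $n+16(n+m)$, in linear time. Radix sort removes duplicates and the pairs that belong to $B$. This leaves $H_0$.

We prove the two claims for $i=i_r$ and $j=i_t$ by induction on $r+t$. They are trivial for marked pairs. For an unmarked pair, put $i'=i_{r-1}$ and $j'=i_{t-1}$. Since $u\not\sim v$ for all $u\in D_r$ and $v\in D_t$, the nodes $i,i',j,j'$ are distinct, and $ij'$, $i'j'$, $i'j$ are edges of $H$. All three have a smaller index sum.

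A node $w$ with $w\sim i$ or $w\sim i'$ is not in $D_t$. Thus $w\prec j$ iff $w\prec j'$. Together with the symmetric statement, this gives

$$[i|j]=[i|j'],\quad [j'|i]=[j'|i'],\quad [i'|j']=[i'|j],\quad [j|i']=[j|i].$$

So the three edges form a walk from $[i|j]$ to $[j|i]$. Replacing each by an odd walk proves the first claim.

The same four equalities show that all terms involving $y$ cancel in $E_{i,j}-E_{i,j'}+E_{i',j'}-E_{i',j}$. What remains is

$$\sum_{u,v}\bigl(\mathbf 1_{u\prec i}-\mathbf 1_{u\prec i'}\bigr)\bigl(\mathbf 1_{v\prec j}-\mathbf 1_{v\prec j'}\bigr)\,\omega_{u,v}.$$

Only $u\in D_r$ and $v\in D_t$ can contribute, and for these $\omega_{u,v}=0$. This proves the second claim. ∎

Consequently, keeping only the edges of $H_0$ does not change the vertices or the components of $H$, $\hat C$, and $\hat C^U$. It does not change their proper 2-colorings either. All quantities in Theorem 1 can therefore be computed from $H_0$. Views still refer to the original set $B$.

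### 4.2 Computing views and anchors

**Lemma 3.** *In time $O(n+m)$, we can find all anchored nodes with a witness for each, and determine $\operatorname{view}_i(j)$, or its nonexistence, whenever $ij\in H_0$ or $i\sim j$. Given the list of missing edges instead, we can find the anchored nodes, witnesses, and the views for all edges of $H$ in time $O(n+\bar m)$.*

*Proof.* Traverse the tree depth-first. For every node $i$, keep a stack of the proper ancestors $w$ of the current node that satisfy $w\sim i$. On arrival at $j$, the top of this stack is $\operatorname{view}_i(j)$, so each requested view costs constant time. Before descending from $j$, push $j$ onto the stacks of all $i\sim j$. Pop it when leaving $j$. This takes time $O(n+m)$ in total.

Also keep a doubly linked list of the nodes of $R$ whose stack is nonempty. On arrival at $i\in S$, it contains exactly the $j\in R$ with $a_{j,i}\ne0$. Flag the bidirected neighbors of $i$ and scan the list until an unflagged node appears. Such a node is a witness. If none appears, $i$ is not anchored. The scan and the removal of the flags take time $O(1+\deg_B(i))$.

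If the missing edges are given, treat each $i$ in turn. Flag its missing partners and process them in preorder; one radix sort prepares all these lists. For a partner $j\ne0$, we have $\operatorname{view}_i(j)=p(j)$ if $p(j)\sim i$. Otherwise $\operatorname{view}_i(j)=\operatorname{view}_i(p(j))$, where $\operatorname{view}_i(0)$ does not exist. A node $j\in S$ is anchored iff $\operatorname{view}_i(j)$ exists for a missing partner $i\in R$. ∎

After equal copies have been identified by radix sort, graph searches evaluate Theorem 1 on all components in linear total time. This classifies the direct effects.

**Remark 1.** The bound $O(n+m)$ is optimal for unordered edge lists. The output has $n-1$ entries. Moreover, suppose that node $1$ has bidirected edges to all other nodes except the root. Then $\lambda_1$ is identifiable. Replacing any of the other $m-n+2$ list entries by $0\leftrightarrow1$ makes it unidentifiable, so all those entries must be read.

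The sparse graph also suffices to compute the solutions, by the propagation method of Gupta and Bläser [2024]. See Appendix A for the proof.

**Proposition 1.** *Given random access to a generic covariance matrix of the model, all values of the 1- and 2-identifiable direct effects can be computed with $O(n+m)$ arithmetic operations, zero tests, and square roots.*

## 5 Total effects and error covariances

We now need to know how the solutions differ from each other. Throughout this section, $C$ is an ambiguous component.

### 5.1 Two properties of the linear system

The first lemma extends the equation of an edge to the ends of an odd walk. For a copy $\alpha=(i,w)$, let $T_\alpha$ be the set of nodes $v$ such that $w$ is the deepest $u\preceq v$ with $u\sim i$. This is a subtree with top node $w$. Note that $[i|j]=\alpha$ iff $p(j)\in T_\alpha$.

**Lemma 4.** *Let a copy $\alpha$ of $j$ and a copy $\beta$ of $k$ be joined by an odd walk in $\hat C$. Suppose that $e=0$ and $p(k)\in T_\alpha$, or that $e=1$ and $k\in T_\alpha$. Then every solution $y$ of (2) satisfies*

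$$a_\alpha y_j+a_\beta(y_k-e)+s_{j,k}+e\,a_{k,j}=0.$$

*Proof.* Let $Q$ and $Q'$ be the sets of copies reachable from $\alpha$ by even and by odd walks. By Lemma 1(3), each node $v$ has at most one copy in $Q'$. Let $b_v$ be its label, or $0$ if there is none, and put $h(v)=\sum_{u\preceq v}b_u$.

For $\gamma=(i,w)\in Q$, we claim that

$$\phi_\gamma=a_\gamma y_i+\sigma_{p(i),v}-h(v)$$

does not depend on the choice of $v\in T_\gamma$. Let $v\in T_\gamma\setminus\{w\}$. Then $v\not\sim i$ and $p(v)\in T_\gamma$. Passing from $p(v)$ to $v$ changes the expression by $a_{v,i}-b_v$. If $v\in R$, then $b_v=0$, and $a_{v,i}=0$ because $i$ is not anchored. If $v\in S$, then $iv$ is an edge of $C$ with $[i|v]=\gamma$. Hence $[v|i]\in Q'$ and $b_v=a_{v,i}$. This proves the claim.

Suppose that $\gamma\in Q$ is adjacent to a copy $\delta$ of a node $l$. Then $p(l)\in T_\gamma$, and $E_{i,l}(y)=0$ gives

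$$\phi_\gamma=-a_\delta y_l-h(p(l)).$$

The left side depends only on $\gamma$, and the right side only on $\delta$. Following the odd walk, we get $\phi_\alpha=-a_\beta y_k-h(p(k))$.

For $e=0$, evaluate $\phi_\alpha$ at $v=p(k)$. For $e=1$, evaluate it at $v=k$, using $h(k)=h(p(k))+a_\beta$ and $\sigma_{p(j),k}=s_{j,k}+a_{k,j}$. ∎

The second lemma will show that few other relations hold. Write (2) as $Ay+s=0$. Since $C$ is ambiguous, this system has a solution $y^0$ over $\mathbb R(\omega)$.

A vector in $\ker A$ that vanishes at one node vanishes everywhere, because $C$ is connected. So the kernel is either zero or spanned by a nowhere zero vector. The first case is type 2 and the second is type $\infty$. In both cases, $\operatorname{rank}A=\operatorname{rk}(\hat C)$.

Let $z$ span the kernel, with $z=0$ for type 2, and let $\tau$ be a new indeterminate. We call $y=y^0+\tau z$ the *general solution*. None of its coordinates is zero. All spans below are over $\mathbb R(\omega,\tau)$.

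Let $J$ be the span of all partial derivatives of $y$. Let $N$ be the unsigned incidence matrix of $C$, with one column $N_i$ per node. We write $\operatorname{col}$ for the column space.

**Lemma 5.** *We have $\operatorname{col}N\subseteq AJ$. This remains true if we add to $C$ an edge $uv$ with $u,v\in C$ and $E_{u,v}(y)=0$, and extend $A$ and $N$ by its row. A loop is allowed and has incidence entry $2$.*

*Proof.* For $i,j,k\in C$, the derivative of $a_{i,k}$ with respect to $\omega_{0,j}$ is $\mathbf 1_{i=j}$. That of $s_{i,k}$ is $\mathbf 1_{j\prec i}+\mathbf 1_{j\prec k}$. Differentiating $Ay+s=0$ therefore gives

$$-A\,\frac{\partial y}{\partial\omega_{0,j}}=y_jN_j+\sum_{i\in C,\ j\prec i}N_i\qquad(j\in C).$$

The right-hand sides arise from the columns of $N$ by a triangular transformation with nonzero diagonal. So they span $\operatorname{col}N$. ∎

### 5.2 Functions of the direct effects

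**Definition 2.** Let $C$ be bipartite of type 2, and let $j,k\in C$ with $j\leftrightarrow k\in B$. The pair $\{j,k\}$ is

- *reciprocal* if one cluster contains $(j,k)$ and $(k,j)$, and one contains $[j|k]$ and $[k|j]$;
- *parallel* if one cluster contains $(j,k)$ and $[k|j]$, and one contains $[j|k]$ and $(k,j)$.

In either case, the four copies are distinct and form a closed trail in $\Gamma$. By Lemma 1(2), this trail is the unique cycle. So a component has at most one such pair, the two clusters are distinct, and $j$ and $k$ lie on opposite sides of $C$.

Let $G_C\subseteq(\mathbb C^*)^C$ be the subgroup given by $\theta_j\theta_k=1$ if $C$ has a reciprocal pair $\{j,k\}$, and by $\theta_j=\theta_k$ if it has a parallel pair. Otherwise let $G_C=(\mathbb C^*)^C$. Let $\theta^C=(1-1/y_i)_{i\in C}$ be the vector of ratios given by the general solution.

**Lemma 6.** *As $(\omega,\tau)$ varies generically, the values of $\theta^C$ form a Zariski dense subset of $G_C$.*

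*Proof.* Let $Y\subseteq\mathbb C^C$ be the Zariski closure of the values of $y$. It is irreducible, and $\dim Y=\dim J$ by the Jacobian criterion. We determine $Y$.

If $C$ has type $\infty$, then $J$ contains the kernel vector $\partial y/\partial\tau=z$. Lemma 5 gives $\dim J\ge1+\operatorname{rank}N\ge|C|$. If $C$ has type 2 and is not bipartite, it gives $\dim J\ge\operatorname{rank}N=|C|$. In both cases, $Y=\mathbb C^C$.

Now let $C$ be bipartite of type 2. Then $\dim Y\ge\operatorname{rank}N=|C|-1$.

*A pair gives a hyperplane.* Let $\{j,k\}$ be reciprocal or parallel. Consider one of its two clusters, with the copies $\alpha$ of $j$ and $\beta$ of $k$. Put $e=1$ if $\alpha=(j,k)$ and $e=0$ if $\alpha=[j|k]$. Define $f$ in the same way for $\beta$. Then

$$a_\alpha=a_{j,k}+e\,\omega_{j,k},\qquad a_\beta=a_{k,j}+f\,\omega_{j,k}.$$

Since $j$ and $k$ lie on opposite sides, $\alpha$ and $\beta$ are joined by an odd walk. Lemma 4 applies with this $e$ and yields

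$$E_{j,k}(y)+\omega_{j,k}\,(e\,y_j+f\,y_k-ef)=0. \tag{3}$$

For a reciprocal pair, the two clusters have $(e,f)=(1,1)$ and $(0,0)$. Subtracting the two instances of (3) gives $y_j+y_k=1$. For a parallel pair, they have $(1,0)$ and $(0,1)$, and we get $y_j=y_k$. By the dimension bound, $Y$ is this hyperplane.

*Without a pair, $Y$ is the whole space.* Suppose that $\dim Y=|C|-1$. Then $AJ=\operatorname{col}N$ by Lemma 5. Let $Z$ be the cycle from Lemma 1(2). It has even length. Let $\mu$ be the vector that alternates between $1$ and $-1$ on its edges and is zero elsewhere.

We have $\mu^TN=0$. The entry $d_j$ of $\mu^TA$ is zero unless $Z$ turns at $j$. If $Z$ turns at $j$, then $d_j$ is the difference of two distinct labels of $j$. It is thus a nonzero linear form in the variables $\omega_{j,v}$.

Let $\partial$ be the derivative with respect to any variable $\omega_{u,v}$. Since $A\,\partial y\in\operatorname{col}N$, we have $\mu^TA\,\partial y=0$. Differentiating $\mu^T(Ay+s)=0$ therefore gives

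$$\sum_j(\partial d_j)\,y_j+\partial(\mu^Ts)=0. \tag{4}$$

The coefficients in (4) are constants. Whenever the variable occurs in some $d_j$, equation (4) defines a hyperplane that contains $Y$ and hence equals $Y$. So all these equations involve the same coordinates $y_j$, and every turning node is involved in at least one of them.

It follows that a variable occurring in $d_j$ for one turning node occurs in $d_k$ for every turning node $k$. There are at least two turning nodes $j,k$, and only $\omega_{j,k}$ can occur in both $d_j$ and $d_k$. Thus there are exactly two, and $d_j,d_k\in\{\pm\omega_{j,k}\}$.

Two labels of $j$ differ by $\omega_{j,k}$ only if the copies are $(j,k)$ and $[j|k]$. The same holds for $k$. These four copies form the cycle of $\Gamma$, so $\{j,k\}$ is reciprocal or parallel.

Finally, the birational substitution $\theta_i=1-1/y_i$ turns $y_j+y_k=1$ into $\theta_j\theta_k=1$, and $y_j=y_k$ into $\theta_j=\theta_k$. ∎

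**Theorem 2.** *In a tree-shaped SCM, a rational function of the direct effects is identifiable iff it is a rational function of the following monomials:*

- *$\lambda_i$, for every node $i\neq0$ that is not ambiguous;*
- *$\lambda_j\lambda_k$, for every reciprocal pair $\{j,k\}$;*
- *$\lambda_j/\lambda_k$, for every parallel pair $\{j,k\}$.*

*Proof.* By Lemma 6, each listed monomial has the same value in all solutions. So does every rational function of them.

Conversely, let $F(\lambda)$ be identifiable. Take the solution that uses the ratios $\theta^C$ on one ambiguous component and the ratio $1$ elsewhere. Then $F(\theta^C\lambda)=F(\lambda)$, with coordinatewise multiplication, is an identity in $\lambda,\omega,\tau$. The $\lambda_i$ are independent of $\omega$ and $\tau$. So by Lemma 6, $F$ is invariant under every $G_C$.

For each reciprocal or parallel pair, replace one of its two coordinates by the listed monomial. In these coordinates, $\prod_CG_C$ fixes the listed monomials and scales all remaining coordinates independently. Hence $F$ does not depend on the remaining coordinates. ∎

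For $u\prec v$, let $P=\{i:u\prec i\preceq v\}$. The total effect of $u$ on $v$ is $\prod_{i\in P}\lambda_i$. Call an ambiguous component $C$ *active* if $P\cap C$ is neither empty nor a reciprocal pair.

**Corollary 1.** *The total effect is unidentifiable if some active component has type $\infty$. Otherwise it is $2^c$-identifiable, where $c$ is the number of active components. In particular, it is identifiable iff the ambiguous nodes of $P$ form a union of reciprocal pairs.*

The proof is in Appendix A.

**Example 1.** Take the directed edges $0\to1\to2\to3$, $1\to4$, $0\to5$, and $1\to6$. Let all bidirected edges be present except those of the cycle $1,3,4,2,5,6,1$. The view graph consists of the two paths

$$(1,2)-(3,0)-(4,1)-(2,1)\qquad\text{and}\qquad(2,0)-(5,1)-(6,0)-(1,1).$$

Its rank is $8-2=6$. The cycle turns at $1$ and $2$, which lie on opposite sides. So each of the six direct effects has two values. However, $[1|2]=(1,1)$ and $[2|1]=(2,0)$, so $\{1,2\}$ is reciprocal. The total effect $\lambda_1\lambda_2$ of $0$ on $2$ is therefore identifiable. As a direct check, the alternating sum of the six equations (2) is $\omega_{1,2}(y_1+y_2-1)=0$.

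### 5.3 Error covariances

**Theorem 3.** *Let $u\sim v$, where $u=v$ is allowed.*

1. *If neither node is ambiguous, then $\omega_{u,v}$ is identifiable.*
2. *If $u$ lies in an ambiguous component that does not contain $v$, then $\omega_{u,v}$ is identifiable iff $\operatorname{view}_v(u)$ does not exist.*
3. *If both nodes lie in the same ambiguous component $C$, then $\omega_{u,v}$ is identifiable iff $[u|v]$ and $[v|u]$ are vertices of $\hat C$ joined by an odd walk.*

In the third case, Lemma 4 shows that an odd walk suffices. For the converse, we use Lemma 5 to show that adding the edge $uv$ cannot increase the rank of the view graph. The full proof is in Appendix A.

### 5.4 The complete algorithm

**Algorithm 1** Identification in linear time

**Input:** A tree-shaped mixed graph $M=(V,D,B)$

1. Build $H_0$ (Lemma 2).
2. Compute the anchored nodes and the required views (Lemma 3).
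3. For each free component, build its view graph from $H_0$, find the clusters, and 2-color the bipartite ones.
4. Classify the free components by Theorem 1. All other direct effects are identifiable.
5. For each bipartite component of type 2, find the cycle of $\Gamma$ and check whether it belongs to a reciprocal or parallel pair.
6. Output the monomials of Theorem 2, and apply Theorem 3 to every pair $u\sim v$.

The graphs in steps 3 to 5 have total size $O(n+m)$, and each is searched a constant number of times. Two copies are joined by an odd walk iff they lie in the same cluster and either this cluster is not bipartite or their colors differ. After a radix sort has located the copies, step 6 thus takes constant time per pair. If the missing edges are given, we use $H$ in place of $H_0$. This proves our main result.

**Theorem 4.** *There is a deterministic algorithm that, given a tree-shaped SCM with $n$ nodes and $m$ bidirected edges, runs in time $O(n+m)$ on a Word-RAM and*

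1. *decides for each direct effect whether it is 1-identifiable, 2-identifiable, or unidentifiable;*
2. *outputs generators of the field of identifiable rational functions of the direct effects;*
3. *decides for each error variance and error covariance whether it is identifiable.*

*Given the list of the $\bar m$ missing edges instead, the first two tasks take time $O(n+\bar m)$. In both cases, the number of values of any total effect can afterwards be found in time linear in the length of its path.*

## 6 Space complexity

Let $\mathsf L$ denote deterministic logarithmic space. We use two known facts. Reachability in undirected graphs is in $\mathsf L$ [Reingold, 2008]. Reachability in undirected forests is $\mathsf L$-hard under $\mathsf{NC}^1$ reductions [Cook and McKenzie, 1987].

**Theorem 5.** *Whether a given direct effect, total effect, or error covariance of a tree-shaped SCM is identifiable can be decided in $\mathsf L$. The problem is $\mathsf L$-hard under $\mathsf{NC}^1$ reductions, already for direct effects in trees of depth two.*

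*Proof.* Ancestors, views, and anchored nodes can be computed in logarithmic space by following parent pointers. Reingold's algorithm then gives the components of $H$, $\hat C$, and $\hat C^U$. Applied to the bipartite double cover, it decides the existence of odd walks, and hence also bipartiteness and membership in a side. We count components by counting the vertices that are smallest in their component. These tests evaluate Theorem 1, Definition 2, Corollary 1, and Theorem 3, with a constant number of compositions.

For hardness, let $F$ be an undirected forest with vertices $u$ and $v$. Add two nodes $0$ and $r$. Take the directed edges $0\to r\to u$, and $0\to w$ for all other vertices $w$ of $F$. Let the missing pairs be $\{0,r\}$, $\{r,u\}$, and the edges of $F$. Each bit of this instance is a simple local function of the input, so the reduction is in $\mathsf{NC}^1$.

Here $H=F$, and $u$ is the only anchored node. A component $C$ without $u$ has $|C|-1$ edges. So $\operatorname{rk}(\hat C)\le|C|-1$, and $C$ has type $\infty$. Thus $\lambda_v$ is identifiable iff $u$ and $v$ are connected in $F$. ∎

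## A Omitted proofs

**Proof of Lemma 1.** The multigraph $\Gamma$ is connected because $C$ is. Let $g$ be its number of edges minus its number of vertices plus one, and let $o$ be the number of clusters that are not bipartite. Counting copies and clusters gives

$$g+o=\operatorname{rk}(\hat C)-|C|+1\le1.$$

This proves the first claim.

If $C$ is bipartite of type 2, then $o=0$ and $g=1$, so $\Gamma$ has exactly one cycle. Consider any cycle of $C$ that turns somewhere. Between consecutive turns, it stays in one cluster. The copies it uses at its turning nodes therefore form a closed trail in $\Gamma$, which must be the unique cycle. By Theorem 1, each side of $C$ contains a node at which some cycle turns. This proves the second claim.

Suppose that an even walk joins two distinct copies of a node. They are parallel edges of $\Gamma$. So $g=1$, $o=0$, and $C$ has type 2. Deleting one of the two edges turns $\Gamma$ into a tree. Following this tree, we can 2-color the clusters so that, for each node, the copies that are tree edges have the same color. The deleted copy agrees with them too, because the walk is even. Thus $C$ is bipartite. But the cycle of $\Gamma$ contains only one node of $C$, contradicting the second claim. ∎

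**Proof of Proposition 1.** In this proof, $\sigma$ denotes the given covariances before rescaling. For $j\in R$, we have $\lambda_j=\sigma_{0,j}/\sigma_{0,p(j)}$. A missing pair $i,j\ne0$ gives the equation

$$\sigma_{i,j}-\lambda_i'\sigma_{p(i),j}-\lambda_j'\sigma_{i,p(j)}+\lambda_i'\lambda_j'\sigma_{p(i),p(j)}=0.$$

By (1), the determinant of its $2\times2$ coefficient matrix is a nonzero multiple of $a_{i,j}a_{j,i}$. So for an edge of $H$, and for an anchored node and its witness, it defines an invertible Möbius transformation between the two effects. In a component with an anchored node, propagate the value of the witness along a spanning tree in $H_0$.

On a free component, the edges of $H_0$ define the same solutions as those of $H$, by Lemma 2. Use a spanning tree in $H_0$ to express all effects as Möbius transformations of one of them. After clearing denominators, each remaining edge gives a polynomial of degree at most two. The solutions correspond to the common roots at which all effects are finite. If there are finitely many solutions, one of the polynomials is nonzero. Compute its at most two roots, and test each on all nodes and $H_0$-edges of the component. ∎

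**Proof of Corollary 1.** Put $\rho_C=\prod_{i\in P\cap C}\theta^C_i$. The corresponding monomial is identically $1$ on $G_C$ iff $C$ is not active. By Lemma 6, $\rho_C=1$ if $C$ is not active, and $\rho_C$ is nonconstant if $C$ is active.

Suppose that an active $C$ has type $\infty$. Every $y_i$ has a nonzero coefficient of $\tau$, so $\rho_C\to1$ as $\tau\to\infty$. Since $\rho_C$ is not identically $1$, it depends on $\tau$. The total effect thus takes infinitely many values.

Otherwise, its values are the true value multiplied by the $2^c$ products of subsets of the active $\rho_C$. If two of these products agreed identically, there would be an identity

$$\prod_{C'}\rho_{C'}^{\,e_{C'}}=1$$

with exponents in $\{-1,0,1\}$ and $e_C\ne0$ for some active $C$.

Let $\iota$ be the rational map on the parameter space that passes to the other solution on $C$ and keeps all direct effects outside $C$. It is injective on generic parameters, since the image determines $\Sigma$, the effects outside $C$, and the remaining solution on $C$. So its image has full dimension, and we may evaluate the identity after applying $\iota$. This inverts $\rho_C$ and leaves the other factors unchanged. Hence $\rho_C^2=1$, although $\rho_C$ is nonconstant. So the $2^c$ values are generically distinct. ∎

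**Proof of Theorem 3.** Rescaling multiplies $\omega_{u,v}$ and $\omega'_{u,v}$ by the same factor. We therefore have to decide whether the right-hand side of (1) vanishes at $(u,v)$ for all solutions. In the first case it does, since $x_u=x_v=0$.

Consider the second case. If $a_{v,u}=0$, then $v\not\sim0$, so $x_v=0$ and the right-hand side vanishes. If $a_{v,u}\ne0$, choose a solution that changes only the component of $u$. It changes $\omega_{u,v}$ by $a_{v,u}x_u\ne0$.

In the third case, $\omega_{u,v}$ is identifiable iff $E_{u,v}(y)=0$ for the general solution. If the odd walk exists, this is Lemma 4 with $\alpha=[u|v]$, $\beta=[v|u]$, and $e=0$.

Conversely, suppose that $E_{u,v}(y)=0$. Add the edge $uv$ to $C$, and add the edge between $[u|v]$ and $[v|u]$ to $\hat C$, creating these vertices if necessary. Let $A^+$, $N^+$, and $\hat N^+$ be the resulting coefficient matrix and incidence matrices. Differentiating $E_{u,v}(y)=0$ with respect to $\tau$ shows that the new row of $A^+$ annihilates $z$. Hence

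$$\operatorname{rank}A^+=\operatorname{rank}A=\operatorname{rk}(\hat C).$$

By Lemma 5, $\operatorname{col}N^+\subseteq\operatorname{col}A^+$.

We claim that $\operatorname{col}A^+$ has a basis of real vectors. This is clear if the two column spaces are equal. If they are not, comparing ranks shows that $C$ is bipartite of type 2 and that their quotient is a line.

Take $\mu$ as in the proof of Lemma 6, extended by zero on the new edge, and take two turning nodes $j\ne k$. The vector $\mu$ annihilates $N^+$, but neither of the columns $A_j^+$ and $A_k^+$. So each of these columns spans the line. Choose real coordinates on the ambient space modulo $\operatorname{col}N^+$. The coordinate ratios of the line are then homogeneous rational functions of degree zero. They can be written using only the variables $\omega_{j,w}$, and also using only the variables $\omega_{k,w}$. Thus they depend at most on $\omega_{j,k}$, and having degree zero, they are constant. This proves the claim.

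By the claim, $\operatorname{col}A^+$ is cut out by real linear forms $\ell$. For each such $\ell$ and each node $i$,

$$0=\ell(A_i^+)=\sum_{\alpha}a_\alpha\,\ell(\hat N_\alpha^+),$$

where $\alpha$ runs over the copies of $i$ in the extended view graph. Their labels are linearly independent over $\mathbb R$, so every $\ell(\hat N^+_\alpha)$ is zero. Thus $\operatorname{col}\hat N^+\subseteq\operatorname{col}A^+$, and $\operatorname{rank}\hat N^+\le\operatorname{rk}(\hat C)$.

The new row of $\hat N^+$ is therefore a linear combination of the old rows. In particular, both copies already belong to $\hat C$. For each bipartite cluster, the new row is also orthogonal to the vector that is $1$ on one side, $-1$ on the other, and $0$ elsewhere. So if one of the two copies lies in a bipartite cluster, the other lies on the opposite side of that cluster. Otherwise, by Lemma 1(1), both lie in the only cluster that is not bipartite. In either case, an odd walk joins them. ∎
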